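# Continuous Monitoring of Monotone Norms over Distributed Sliding-Window Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query over data held by $k$ sites can be answered once, on request, or it can be kept up to date while items arrive and expire. We show that, for every monotone norm of the frequency vector, the two tasks scale in the same way with the number of sites. Suppose that $t$ sites can $\alpha$-approximate the norm once with $St^c$ bits, where $c\ge1$ and $t$ ranges somewhat beyond $k$. We give a protocol that maintains an $\alpha(1+\epsilon)$-approximation over a sliding window with $\tilde O(S^2k^c)$ expected bits per window. Here $\tilde O$ hides factors polynomial in $\alpha$, $1/\epsilon$ and the logarithms of the problem parameters. If the norm has a mergeable $S$-bit sketch for ordinary streams, a variant runs on any aggregation tree with $\tilde O(S^3)$ expected bits *per link*. In particular, self-join sizes can be monitored with relative error and polylogarithmic traffic on every link. We assume a common clock, shared randomness, and sites that store their own recent items.

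## 1. INTRODUCTION

Monitoring applications often need a non-linear statistic of the recent traffic of a whole network. Each site sees only its own stream, old items expire, and the answer has to be correct at all times. Communication is usually the scarce resource.

Papapetrou, Garofalakis and Deligiannakis [14] approach this problem with ECM-sketches, which can be aggregated along a hierarchy of sites. For continuous queries they combine these sketches with the geometric method [16], in which each site checks a local constraint and a violation triggers a synchronization. Their example is the self-join size, with error proportional to the squared number of items in the window. They give no worst-case communication bound for monitoring, and they leave other query types to future work. We ask how much a continuous sliding-window query must cost, compared with a single evaluation of the same query.

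*Example:* For $k$ seconds, each of $k$ routers sees one previously unseen destination per second, so the self-join size grows to $k^2$. If in one of these seconds all routers see the *same* new destination, that second alone contributes $k^2$. No router can tell the two cases apart, so every second looks suspicious. Checking a second network-wide costs $k$ messages, or $k^2$ in total. Theorem 5 shows that no choice of local constraints avoids this cost if every violation is resolved network-wide. □

**Our Contributions.** We treat all *monotone norms*, with no symmetry or coordinate structure assumed. Geometrically, these describe the admissible regions that are convex and closed under the removal of items. The model and the exact hypotheses are in Section 3.

• **From One-Shot to Continuous Queries.** A one-shot protocol of cost $St^c$ for $t$ sites, available for $t$ up to $\tilde O(k)$, yields a sliding-window monitoring protocol of cost $\tilde O(S^2k^c)$ per window (Theorem 3). The one-shot protocol may be interactive and is used as a black box. The approximation factor grows only by $1+\epsilon$. Since monitoring includes one-shot evaluation, the reduction is optimal in the exponent of $k$.

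• **Arbitrary Aggregation Trees.** Given a mergeable $S$-bit sketch, every link of any tree carries $\tilde O(S^3)$ expected bits per window. For self-join, join and point queries, this gives Euclidean error guarantees at polylogarithmic cost per link.

• **Count-based Windows.** The same bounds hold for the last $N$ system-wide arrivals, provided that timestamps are distinct (Theorem 4). Local histograms cannot be aggregated for such windows [14]; our protocol avoids this obstacle through interaction.

The main tool is a *lazy test*. It passes a suspicion to groups of sites of doubling size, and drops it at random at exactly the rate at which the triangle inequality is slack. If many suspicions survive to some group size, the data contains a large instance of set disjointness. The assumed one-shot protocol limits the size of such instances, and hence the number of false alarms.

## 2. RELATED WORK

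**Distributed Monitoring.** Cormode, Muthukrishnan and Yi [8] initiated the worst-case study of monitoring frequency moments $F_p$. Woodruff and Zhang [18] determined the dependence on $k$, and remarked that their one-shot lower bounds nearly match their monitoring upper bounds. Huang et al. [11] obtained $\tilde O(k^{p-1}/\epsilon^2)$ bits for $p\ge2$, with only logarithms hidden; see also Woodruff, Xie and Zhou [17]. These protocols have a better dependence on $\epsilon$ than ours. However, they use the coordinate structure of $F_p$, and they assume that nothing expires and that all sites are linked directly to the coordinator. When they are routed through a tree, one link may carry all of the traffic.

**Sliding Windows.** Chan et al. [6] and Cormode and Yi [9] monitor counts, frequent items and quantiles over distributed time-based windows. We borrow from [9] the split of a window into an expiring and an arriving part. Our checkpoints play the role of the buckets in smooth histograms [5].

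**The Geometric Method.** Sharfman, Schuster and Keren [16] already try to resolve a violation with a subset of the sites. Giatrakos et al. [10] sample the sites that check their constraints, and Samoladas and Garofalakis [15] replace the constraints by a monitored sum of local functions. The lazy test also combines sampling with partial resolution. Its new ingredients are the rule for dropping suspicions and the charging of false alarms to one-shot complexity. We know of no earlier reduction that preserves the exponent of $k$ for all monotone norms.

## 3. PRELIMINARIES

**Model.** There are $k\ge2$ sites and a coordinator, with a common clock and shared random bits. The streams are fixed in advance. In each time step, the sites receive items and then communicate for as many synchronous rounds as needed. Each site stores its items from the last two windows.

In the *star*, every site is linked to the coordinator. In a *tree*, the sites are the nodes of a known rooted tree, and the root is the coordinator. We number the sites of a tree in depth-first preorder. We assume that $k$ is a power of two; otherwise, the last site simulates additional empty sites.

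For a set $I$ of steps, $a(I)$ is the frequency vector of all items that arrive during $I$, and $a_v(I)$ is the part received by a set $v$ of sites. The time-based window is $W(t)=a((t-N,t])$. Time is divided into *epochs* of $N$ steps, and cost per window means cost per epoch.

**Queries.** A *monotone norm* is a function on nonnegative vectors that satisfies
$$\|x\|\le\|x+y\|\le\|x\|+\|y\|,\qquad \|rx\|=r\|x\|\quad(r\ge0).$$
We scale it so that every single item has norm at least 1, and let $B\ge1$ bound the norm of every window. An *$\alpha$-estimate* of $\|x\|$ is a number in $[\|x\|,\alpha\|x\|]$. Throughout, $\epsilon,\delta\in(0,1]$.

| Notation | Description |
|---|---|
| $h=1+\log_2k$ | Number of levels of site groups |
| $H=1+\lfloor\log_2N\rfloor$ | Number of dyadic interval lengths |
| $L=\lceil\log_2(8\alpha kNB/\delta)\rceil$ | Logarithmic factor; $h,H\le L$ |
| $\kappa=256\alpha^2kL^2/\epsilon$ | Largest ratio of norms used in the analysis |

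**Table 1: Notation.**

We use one of two hypotheses, with $S\ge1$ and a constant $c\ge1$. Each is required for $2\le t\le2\alpha\kappa$ frequency vectors $x_1,\dots,x_t$, each of norm at most $B$. Neither involves time or windows.

* **(P) One-shot protocol.** Sites holding $x_1,\dots,x_t$ can give a coordinator an $\alpha$-estimate of $\|\sum_ix_i\|$ with probability at least $2/3$, using at most $St^c$ bits.
* **(M) Mergeable sketch** [1]. The $x_i$ have $S$-bit summaries that can be merged pairwise, in any order and without growing. The result gives such an estimate with probability at least $2/3$.

Hypothesis (M) implies (P) with $c=1$. We write $q=c+1$. The notation $\tilde O$ hides a polynomial in $\alpha$, $L$ and $1/\epsilon$ that depends only on $c$.

**Polls.** To *poll* a set of sites about a vector $x$ that they share, we take the median of $O(L)$ runs of the assumed procedure, round it up to an integer, and clip it to $[0,\lceil\alpha B\rceil]$. A single site computes its own norm and rounds it up. The result $y$ is *accurate* if
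$$\|x\|\le y\le2\alpha\|x\|.$$
Since nonzero frequency vectors have norm at least 1, a poll is accurate except with probability $2^{-CL}$, for any constant $C$ that we choose.

**Set Disjointness.** Suppose that $t\ge2$ players hold subsets of $\{1,\dots,m\}$. The subsets are either pairwise disjoint, or they share one element and are otherwise pairwise disjoint. Deciding which case holds with probability $2/3$ requires $\Omega(m/t)$ bits in total, even with broadcast messages and shared randomness [12, 13].

## 4. LAZY TESTS

Arrange the sites as the leaves of a complete binary tree. We call its nodes *groups*, and identify each group with its set of sites. This hierarchy is virtual and need not resemble the network.

Suppose that each site $i$ holds a vector $u_i$. Let $u_v=\sum_{i\in v}u_i$, and let $u$ be the total. A lazy test should *fire* if $\|u\|\ge\lambda$, and should rarely communicate when the vectors are small.

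**Credits.** Each group $v$ has a *threshold* $\theta_v>0$. Let $y_v$ be the result of polling $v$ about $u_v$. The coins for all these polls are fixed in advance from the shared randomness, so $y_v$ is defined whether or not the poll is executed. The *credit* of $v$ is
$$g_v=\begin{cases}0&\text{if }y_v<\theta_v,\\ y_v&\text{if }y_v\ge\theta_v\text{ and }v\text{ is a leaf},\\ \min(y_v,\;g_{v'}+g_{v''})&\text{if }y_v\ge\theta_v\text{ and }v\text{ has children }v',v''.\end{cases}$$
To *evaluate* $v$ is to compute the credits of all groups contained in $v$.

**The Test.** Let $\pi(g)=1-e^{-\beta g/\lambda}$, for a parameter $\beta$. Groups are processed bottom-up, using independent coins.

1. A leaf $v$ becomes *active* with probability $\pi(g_v)$.
2. An active group notifies its parent. A group that is not notified does nothing.
3. A notified group $v$ is evaluated, and becomes active with probability $\pi(g_v)/\pi(g_{v'}+g_{v''})$.
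4. The test fires if the root group becomes active.

THEOREM 1. *Fix the thresholds and the poll results. Then every group $v$ is active with probability exactly $\pi(g_v)$. If all polls are accurate, then*
$$\pi(g_v)\le\frac{2\alpha\beta}{\lambda}\,\|u_v\|\cdot\mathbf 1\!\left[\|u_v\|\ge\frac{\theta_v}{2\alpha}\right].\tag{1}$$
*If, in addition, $\sum_v\theta_v\le\lambda/2$ and $\|u\|\ge\lambda$, the test fires with probability at least $1-e^{-\beta/2}$.*

PROOF. The children of $v$ use disjoint coins. By induction, $v$ is notified with probability
$$1-e^{-\beta g_{v'}/\lambda}e^{-\beta g_{v''}/\lambda}=\pi(g_{v'}+g_{v''}).$$
The ratio in step 3 is at most 1, and the first claim follows. Inequality (1) holds because $\pi(g)\le\beta g/\lambda$, $g_v\le y_v\le2\alpha\|u_v\|$, and $g_v=0$ unless $y_v\ge\theta_v$.

For the last claim, we show by induction that
$$g_v\ge\|u_v\|-\sum_{w\subseteq v}\theta_w .$$
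If $y_v<\theta_v$, the right side is negative. Otherwise, $y_v\ge\|u_v\|$ is at least the right side. For an internal group, so is $g_{v'}+g_{v''}$, by induction and the triangle inequality. The root therefore has credit at least $\lambda/2$. □

The factor $\alpha$ does not compound across levels, because each credit is capped by the group's own poll.

## 5. CONTINUOUS MONITORING

By (1), a group causes communication only when its increment exceeds a threshold. The next lemma limits the number of such increments. It applies the standard reduction from disjointness to frequency moments [2] to arbitrary nonnegative vectors in place of single items.

LEMMA 1. *Under (P), there is $M=O(S(2\alpha)^q)$, $M\ge1$, with the following property. Let $u_1,\dots,u_r$ be frequency vectors whose sum has norm at most $\min(Z,B)$, and let $\rho\ge Z/\kappa>0$. Then:*

*(a) at most $M(Z/\rho)^q$ of the vectors have norm at least $\rho$;*

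*(b) the norms that are at least $\rho$ sum to at most $2MZ^q\rho^{1-q}$;*

*(c) if $c=1$ and $r\le k$, then $\sum_j\|u_j\|^2\le2MhZ^2$.*

PROOF. In the appendix. □

### 5.1 Arriving Items

Number the steps of an epoch $1,\dots,N$, and write $z(t)=a((0,t])$ and $z_v(t)=a_v((0,t])$. The *tracker* declares certain steps to be *checkpoints*, starting with step 0.

At a checkpoint $s$, the coordinator polls all sites about $z(s)$ and broadcasts the result $y$. Everyone then sets
$$\lambda=\text{the largest power of two not exceeding }\frac{\epsilon\max(y,1)}{4\alpha H},\qquad Z=\frac{16\alpha H\lambda}{\epsilon}.$$
Negative powers are allowed.

At a later step $t$, consider each dyadic interval $(b,t]$ with $b\ge s$. (Dyadic means that $t-b$ is a power of two dividing $b$.) For each one, the sites run a lazy test on $u=a((b,t])$, with fresh coins and $\beta=\Theta(L)$. If any of these tests fires, $t$ becomes a checkpoint. Testing all dyadic lengths catches slow drift as well as sudden bursts.

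**Thresholds.** In the star we use
$$\theta_v=\frac{\lambda|v|}{4kh}.\tag{2}$$
This controls the total traffic, but a group that holds much of the data may produce most of it. In a tree, we therefore give such groups more room:
$$\theta_v=\frac{\lambda|v|}{4kh}+\frac{\lambda\,\hat y_v^{\,2}}{32\alpha^2Mh^2Z^2}.\tag{3}$$
Here $\hat y_v$ is the result of polling $v$ about $z_v(b)$. Like $y_v$, it is defined in advance and computed only when needed.

**Routing.** In the star, the coordinator conducts all evaluations. In a tree, each group is led by its first site. It communicates, and merges its sketches, within the smallest subtree that connects its sites.

THEOREM 2. *Suppose that $\|z(N)\|\le B$. Assume (P) in the star, or (M) in a tree. With probability at least $1-\delta/N$, every step $t$ and its latest checkpoint $s\le t$ satisfy*
$$\|a((s,t])\|\le\epsilon\|z(s)\|.\tag{4}$$
*The expected number of checkpoints is $\tilde O(S)$. The expected communication is $\tilde O(S^2k^c)$ bits in the star, and $\tilde O(S^3)$ bits on each link of a tree.*

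The proof is in the appendix; the calculation for the star is as follows. By Lemma 1, groups of size $m$ are active $\tilde O(S(k/m)^c)$ times in total. Each activation causes an evaluation of cost $\tilde O(Sm^c)$. The product does not depend on $m$, so every level of the hierarchy obeys the same bound.

### 5.2 Time-based Windows

A window consists of a suffix of the previous epoch and a prefix of the current one. The tracker handles the prefix. The previous epoch is already stored when the current one begins, so its checkpoints can be found by binary search, reading time backwards. This gives our main result.

THEOREM 3. *Consider any monotone norm, and assume (P) in the star, or (M) in a tree. There is a protocol with the following guarantees for each epoch.*

*(a) With probability at least $1-\delta$, at every step $t$ the coordinator holds an $\alpha(1+\epsilon)$-estimate of $\|W(t)\|$. It also holds a time interval $J$, contained in the window, such that*
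$$\|W(t)-a(J)\|\le\epsilon\|a(J)\|.$$

*(b) The interval $J$ changes $\tilde O(S)$ times in expectation.*

*(c) The expected communication is $\tilde O(S^2k^c)$ bits in the star, and $\tilde O(S^3)$ bits on each link of a tree.*

PROOF. In the appendix. □

### 5.3 Count-based Windows

Now let $W(t)$ consist of the last $N$ arrivals in the whole system. A site no longer knows which of its items have expired. However, it suffices to detect the expiry of each checkpoint.

THEOREM 4. *Assume (P) in the star, or (M) in a tree. Suppose that at most one item arrives in the system per step, and consider a run of $T\ge N$ steps with $X$ arrivals. Replace $N$ by $T$ in the definitions of $H$ and $L$. Then the guarantee of Theorem 3(a) can be maintained for the count-based window throughout the run, with probability at least $1-\delta$. The expected communication is $1+X/N$ times the bounds of Theorem 3(c).*

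PROOF. In the appendix. □

## 6. APPLICATIONS AND LIMITS

In Sections 6.1 and 6.2, the domain has $n$ items, and $k$, $N$, $B$, $1/\epsilon$ and $1/\delta$ are polynomially bounded in $n$.

### 6.1 Equivalence with One-Shot Queries

COROLLARY 1. *Fix $c\ge1$ and a family of monotone norms, one for each $n$. The following are equivalent in the star, where each statement ranges over all polynomially bounded parameters.*

*(i) A constant-factor estimate can be computed once with $k^c\,\mathrm{polylog}(n)$ bits.*

*(ii) A constant-factor estimate can be maintained over a time-based window with $k^c\,\mathrm{polylog}(n)$ expected bits per epoch.*

PROOF. Theorem 3 gives (ii) from (i). For the converse, deliver the inputs in the first step and run the monitoring protocol with $\delta=1/10$. Stop it if it exceeds ten times its expected cost bound. By Markov's inequality, the total error probability is at most $1/5$. □

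### 6.2 Specific Queries

**Self-Join, Join and Point Queries.** The AMS sketch [2] gives (M) for $\ell_2$, with $\alpha=1+\epsilon$ and $S=\mathrm{poly}(\log n,1/\epsilon)$. Whenever $J$ changes, the coordinator can also collect a fresh CountSketch [7] of $a(J)$. For a join of two streams, we run one protocol per stream, and collect fresh join sketches [3] whenever either interval changes. By Theorem 3(a) and the Cauchy–Schwarz inequality, the coordinator then continuously has

* the self-join size, within a factor $1+O(\epsilon)$;
* every item frequency, within $O(\epsilon)\|W\|_2$;
* the join size of windows $W$ and $W'$, within $O(\epsilon)\|W\|_2\|W'\|_2$.

On any tree, the expected cost is $\mathrm{poly}(\log n,1/\epsilon)$ bits per link and epoch. The corresponding guarantees in [14] are in terms of $\ell_1$, which can exceed $\ell_2$ by a factor of $\sqrt n$.

**Frequency Moments.** For constant $p\ge2$, Huang et al. [11] compute a $(1+\epsilon)$-approximation of $\ell_p$ among $t$ sites with $t^{p-1}\epsilon^{-2}\,\mathrm{polylog}(n)$ bits. Hence $F_p$ can be monitored over sliding windows with $k^{p-1}\,\mathrm{poly}(\log n,1/\epsilon)$ expected bits per epoch. The exponent $p-1$ is optimal for large domains [18].

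**Other Norms.** Every linear sketch with bounded counters is mergeable. Thus every monotone norm with such a sketch of polylogarithmic size and approximation factor can be monitored with polylogarithmic traffic per link. Examples are the symmetric norms of polylogarithmic maximum modulus of concentration [4], and non-symmetric norms such as weighted Euclidean norms.

### 6.3 The Need for Partial Synchronization

Call a protocol *flat* if, in each step, it sends either no message or at least $k$ messages. This covers every version of the geometric method that resolves violations network-wide, even with randomized constraints.

THEOREM 5. *Let $N\ge k$ and $n\ge5k^4$. Suppose that a flat protocol holds a $1.2$-estimate of $\|W(t)\|_2$ with probability at least $0.9$ at each step. Then, on some input, it sends $\Omega(k^2)$ messages in expectation during one epoch.*

PROOF. In the appendix. □

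## 7. CONCLUSIONS

For monotone norms, keeping a sliding-window query current scales with the number of sites in the same way as answering it once. With a mergeable sketch, the traffic on each link is independent of the size and shape of the network, up to logarithms.

Several questions remain. We do not know whether the factors $S^2$ and $S^3$ can be reduced to $S$, so the reduction is tight up to logarithms only when $S$, $\alpha$ and $1/\epsilon$ are polylogarithmic. We have not optimized the dependence on $\epsilon$. Finally, our bounds concern communication only: unlike in [14], the sites store their recent items.

## APPENDIX

PROOF OF LEMMA 1. (a) If $\rho>Z$, no vector qualifies. Otherwise, let $u_1,\dots,u_m$ be the vectors of norm at least $\rho$, and put $t=\lfloor\alpha Z/\rho\rfloor+1$. Then $2\le t\le2\alpha Z/\rho\le2\alpha\kappa$.

Given a disjointness instance $A_1,\dots,A_t$, player $i$ forms $x_i=\sum_{j\in A_i}u_j$, which has norm at most $B$. If the sets are pairwise disjoint, then $\|\sum_ix_i\|\le Z$ by monotonicity. If they share an element $j$, then $\|\sum_ix_i\|\ge t\|u_j\|>\alpha Z$. An $\alpha$-estimate separates the two cases. Therefore $St^c=\Omega(m/t)$, which gives $m=O(S(2\alpha Z/\rho)^q)$.

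(b) By (a), and since $q\ge2$, the sum is at most
$$\rho M(Z/\rho)^q+\int_\rho^\infty M(Z/x)^q\,dx\le2MZ^q\rho^{1-q}.$$

(c) The vectors of norm below $Z/\sqrt k$ contribute at most $Z^2$. Among the others, (a) shows that the $j$-th largest squared norm is at most $MZ^2/j$. The total is at most $Z^2+MZ^2(1+\ln k)\le2MhZ^2$. □

PROOF OF THEOREM 2. There are at most $2N$ tests and $O(kN)$ polls, counting the polls that are defined but never executed. Let $\mathcal G$ be the event that all polls are accurate, and that every test with $\sum_v\theta_v\le\lambda/2$ and $\|u\|\ge\lambda$ fires. Every poll and test uses fresh coins. Theorem 1 and a union bound therefore give $\Pr[\mathcal G]\ge1-\delta/N$.

*Correctness.* Assume $\mathcal G$. We prove by induction on $t$ that (4) holds, and that every test on an interval $(b,t]$ satisfies
$$\|z(b)\|\le Z\qquad\text{and}\qquad\sum_v\theta_v\le\lambda/2.\tag{5}$$

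Let $s$ be the latest checkpoint before $t$. The choice of $\lambda$ gives $\|z(s)\|\le y<Z/2$. Since $s\le b<t$, inequality (4) at step $b$ gives $\|z(b)\|\le(1+\epsilon)\|z(s)\|\le Z$.

The thresholds (2) sum to $\lambda/4$. For (3), apply Lemma 1(c) to each of the $h$ levels. This yields $\sum_v\hat y_v^{\,2}\le8\alpha^2Mh^2Z^2$, so the additional terms sum to at most $\lambda/4$. This proves (5).

If $t$ is a checkpoint, (4) is trivial. Otherwise, partition $(s,t]$ into at most $2H$ dyadic intervals. Each was tested with the current $\lambda$, and no test fired, so each has norm below $\lambda$. Hence
$$\|a((s,t])\|<2H\lambda\le\frac{\epsilon\max(y,1)}{2\alpha}.$$
If $z(s)\ne0$, the right side is at most $\epsilon\|z(s)\|$. If $z(s)=0$, it is less than 1, so nothing has arrived. In both cases (4) holds.

*Activations per level.* By Theorem 1, the expected number of activations of $v$ equals the expectation of $\sum\pi(g_v)$, summed over the executed tests. This sum never exceeds $2N$, so the complement of $\mathcal G$ contributes at most 2 per group. We now bound the sum on $\mathcal G$.

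Partition the tests into *families* according to $\lambda$ and the interval length. There are $O(L^2)$ families, and the intervals in a family are disjoint. Let $(b,t]$ be the last interval of a family. All the others lie in $(0,b]$.

Fix a group size $m$. Consider the vectors $u_v$ of all groups of size $m$, in all tests of the family except the last. Their sum is at most $z(b)$ coordinatewise, so by (5) it has norm at most $\min(Z,B)$. Put $\rho=\lambda m/(8\alpha kh)$. Then $\rho\ge Z/\kappa$, and $\theta_v/(2\alpha)\ge\rho$ under both (2) and (3). By (1) and Lemma 1(b), these tests contribute at most
$$\frac{2\alpha\beta}{\lambda}\cdot2MZ^q\rho^{1-q}=4\alpha\beta M\Big(\frac{16\alpha H}{\epsilon}\Big)^{q}\Big(\frac{8\alpha kh}{m}\Big)^{c}.$$
The last test contributes at most $k/m$. Summing over the families, the expected total number of activations of groups of size $m$ is
$$\tilde O\big(S(k/m)^c\big).\tag{6}$$
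Taking $m=k$ bounds the number of checkpoints.

*Cost in the star.* An evaluation of a group of size $2m$ polls, for each size $m'\le2m$, a total of $2m/m'$ groups of that size. Since $c\ge1$, it costs $\tilde O(Sm^c)$ bits, including control messages. It occurs only when a child is active. By (6), each of the $h$ levels costs $\tilde O(S^2k^c)$ bits in expectation. Each checkpoint costs a further $\tilde O(Sk^c)$ bits.

*Activations of one group in a tree.* Here $q=2$. Fix a group $v$ and a family. Divide the tests $(b,t]$ of the family into $O(L)$ classes: one with $z_v(b)=0$, and one with $D\le\|z_v(b)\|<2D$ for each $D=1,2,4,\dots$ The last test of each class contributes at most 1.

In the first class, all other tests have $u_v=0$ and contribute nothing. In a nonempty class $D$, the vectors $u_v$ of the other tests have a sum of norm at most $\min(2D,B)$. Moreover, $D\le Z$ by (5), and $\hat y_v\ge D$. Thus $\theta_v/(2\alpha)$ is at least
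$$\rho=\frac1{2\alpha}\max\Big(\frac{\lambda}{4kh},\ \frac{\lambda D^2}{32\alpha^2Mh^2Z^2}\Big)\ge\frac{2D}{\kappa}.$$
By (1) and Lemma 1(b), applied with $2D$ in place of $Z$, these tests contribute at most
$$\frac{2\alpha\beta}{\lambda}\cdot\frac{2M(2D)^2}{\rho}\le1024\,\alpha^4\beta M^2h^2\Big(\frac Z\lambda\Big)^2=\tilde O(S^2).$$
Every group is therefore active, and every group is notified, $\tilde O(S^2)$ times in expectation.

*Cost on one link.* The sites below a link form an interval in the preorder numbering. A group uses the link only if it has sites both inside and outside this interval. At most two groups per level do so. The link therefore takes part only in the notifications and evaluations of at most $2h$ groups. In one such evaluation it serves at most $2h$ subgroups, each of which sends $O(SL)$ bits across it. The expected total is $\tilde O(S^3)$ bits. Checkpoints add $\tilde O(S^2)$. □

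PROOF OF THEOREM 3. We use accuracy $\eta=\epsilon/2$ for the previous epoch. For the current epoch, we run the tracker of Section 5.1 with $\eta$ in place of $\epsilon$. (This doubles the ratios $Z/\rho$ in the proof of Theorem 2. They remain at most $\kappa$ if $\min(2D,Z)$ is used in place of $2D$ in the tree analysis, which is valid by (5).)

*The previous epoch.* At the start of an epoch, number the steps of the previous epoch backwards, so that $z(\tau)$ denotes its last $\tau$ steps. We compute checkpoints in this numbering, starting from $s=0$.

At a checkpoint $s$, poll $z(s)$ to obtain $y$, and put $\mu=\eta y/(2\alpha)$. If a poll of $a((s,N])$ returns at most $\mu$, stop. Otherwise, binary search finds a step $\tau>s$ such that the poll of $a((s,\tau-1])$ is at most $\mu$ and the poll of $a((s,\tau])$ exceeds $\mu$. The search only maintains one endpoint of each kind, so the poll results need not be monotone. Step $\tau$ is the next checkpoint.

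Suppose that all these polls are accurate. For $s\le\tau'<\tau$, monotonicity gives
$$\|a((s,\tau'])\|\le\mu\le\eta\|z(s)\|,$$
and the same holds for all steps after the final checkpoint. On the other hand,
$$\|a((s,\tau])\|>\frac{\mu}{2\alpha}\ge\frac{\eta\|z(s)\|}{4\alpha^2}.$$
In particular, only the first checkpoint has $z(s)=0$.

Consider the checkpoints with $D\le\|z(s)\|<2D$. The increments between consecutive ones have norm above $\eta D/(4\alpha^2)$, and their sum has norm below $2D$. By Lemma 1(a), there are at most $M(8\alpha^2/\eta)^q$ such increments. Summing over the $O(L)$ powers of two $D$ gives $\tilde O(S)$ checkpoints. There are never more than $N+1$ checkpoints, and some poll is inaccurate with probability at most $\delta/(3N)$, so this bound also holds in expectation. Each checkpoint takes $O(L)$ polls of all sites, which is within the bounds of (c).

*The window.* Write $W(t)=O+A$, where $O$ comes from the previous epoch and $A$ from the current one. Let $O'\le O$ be the longest checkpointed suffix inside the window, and let $A'\le A$ be the prefix up to the latest checkpoint. Together they cover a time interval $J$, and
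$$\|W(t)-a(J)\|\le\eta\|O'\|+\eta\|A'\|\le\epsilon\|a(J)\|.$$
The interval changes only when a checkpoint is created or expires, which proves (b).

At each change, the coordinator obtains an $\alpha$-estimate $y$ of $\|a(J)\|$ as the unrounded median of $O(L)$ fresh runs. It reports $(1+\epsilon)y$, which satisfies
$$\|W(t)\|\le(1+\epsilon)\|a(J)\|\le(1+\epsilon)y\le\alpha(1+\epsilon)\|W(t)\|.$$
These runs are also within the bounds of (c). With suitable constants in the polls and in $\beta$, the tracker, the backward search and the reported estimates each fail with probability at most $\delta/3$. □PROOF OF THEOREM 4. An epoch now ends at every $N$-th arrival. We use the protocol of Theorem 3, with time ranges of length at most $T$. In addition, the coordinator obtains the exact number $n_j$ of items in each checkpointed suffix. After $x$ arrivals in the new epoch, this suffix lies in the window exactly when $n_j\le N-x$. It therefore suffices to detect when $x$ reaches each value $N-n_j+1\le N$, and the value $N$. There are $\tilde O(S)$ such values in expectation.

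To detect the $r$-th next arrival, start a tracker for the item count, with $\epsilon=1$. Exact counters satisfy (M) with $\alpha=1$ and $O(L)$ bits. At each checkpoint the coordinator learns the exact count $g$.

* If $g<r/2$, it continues. By (4), the count stays at most $2g<r$ before the next checkpoint.
* If $r/2\le g<r$, it restarts the tracker with target $r-g$.
* If $g=r$, the arrival has been detected.

At most one item arrives per step, so $g>r$ occurs only after a failure, in which case the protocol stops. Each restart at least halves the target, so $O(L)$ trackers suffice. By Theorem 2, one detection costs $\tilde O(k)$ expected bits in the star and $\tilde O(1)$ per link in a tree. All detections together are within the stated bounds.

The whole run involves $\mathrm{poly}(T)$ tests and executed network-wide polls, even after a failure. We choose the constants so that the total failure probability is at most $\delta/\mathrm{poly}(T)$. This gives correctness, and makes the contribution of failures to the expected cost negligible. □

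PROOF OF THEOREM 5. In the *ordinary* run, every site receives an independent uniform item in each of the first $k$ steps. Fix $t\le k$. The *alternative* run has the same coins and the same first $t-1$ steps, but in step $t$ all sites receive the same uniform item.

The items of the ordinary run are all distinct with probability at least $1-k^4/(2n)\ge0.9$. In that case, the self-join size at step $t$ is $kt$ in the ordinary run, and at least $k(t-1)+k^2\ge1.5kt$ in the alternative run. Since $\sqrt{1.5}>1.2$, no answer is correct for both.

Condition on the coins and on the first $t-1$ steps. Let $\sigma$ be the probability that a message is sent in step $t$ of the ordinary run. If the coordinator starts communicating on its own, then $\sigma=1$. Otherwise, let $p_i$ be the fraction of items on which site $i$ speaks without being contacted. Then
$$\sigma=1-\prod_i(1-p_i)\ge(1-1/e)\min\Big(1,\sum_ip_i\Big).$$
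In both cases, a union bound shows that the alternative run sends a message in step $t$ with probability at most $2\sigma$.

If both runs are silent in step $t$, they give the same answer. Hence one of four events occurs: two ordinary items coincide, the ordinary answer is wrong, the alternative answer is wrong, or a message is sent. It follows that $1\le0.3+3\,\mathbb E\sigma$, so $\mathbb E\sigma>0.2$. Summing over the $k$ steps, a flat protocol sends more than $0.2k^2$ messages in expectation. □
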